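# A Short Proof of the Sharp RIP Guarantee for Overparameterized Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of R. Y. Zhang's theorem on the nonconvex recovery of a rank-$r^*$ positive semidefinite matrix with search rank $r\ge r^*$. The theorem says that a restricted isometry constant $\delta<1/(1+\sqrt{r^*/r})$ excludes spurious second-order points, and that counterexamples exist once $\delta\ge 1/(1+1/\sqrt{r-r^*+1})$. We apply the isometry bound to the *inverse* of the normal operator. The ground truth then appears in a single term, an orthogonal projection removes it, and a count of dimensions gives the threshold. No tool beyond the spectral theorem is needed. The same argument gives the exact threshold for every matrix size $n>r$, with the two constants above as its extreme values.

## 1 Introduction

Let $M^*\succeq0$ be an unknown $n\times n$ matrix of rank $r^*$, observed as $b=\mathcal A(M^*)$ through a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$. A standard way to recover $M^*$ is to fix a search rank $r\ge r^*$ and apply a local method to

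$$
\min_{X\in\mathbb R^{n\times r}} f_{\mathcal A}(X),\qquad f_{\mathcal A}(X)\overset{\rm def}{=}\|\mathcal A(XX^T-M^*)\|^2. \tag{P}
$$

We call $X$ a *second-order point* if $\nabla f_{\mathcal A}(X)=0$ and $\nabla^2f_{\mathcal A}(X)\succeq0$. Such a point is *spurious* if $XX^T\ne M^*$. Spurious points can be excluded when $\mathcal A$ is well conditioned on matrices of low rank.

**Definition 1.1** (Restricted isometry property [8]). Let $0\le\delta<1$. The map $\mathcal A$ satisfies $(\delta,p)$-RIP if, for some $\nu>0$,

$$
(1-\delta)\|E\|_F^2\le\tfrac1\nu\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_F^2\quad\text{whenever }\operatorname{rank}(E)\le p.
$$

Zhang [11] showed that the admissible $\delta$ grows with the ratio $r/r^*$. His proof passes through semidefinite duality and a sequence of auxiliary optimization problems. In this paper we replace all of these by two short lemmas.

### 1.1 Main Results

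Our main contribution is a new proof of the following statement.

**Theorem 1.2** (Zhang [11, Theorem 1.2]). *Let $1\le r^*\le r<n$.*

- *Let $M^*\succeq0$ have rank $r^*$, and let $\mathcal A$ satisfy $(\delta,r+r^*)$-RIP with $\delta<1/(1+\sqrt{r^*/r})$. Then*
$$
\nabla f_{\mathcal A}(X)=0,\quad\nabla^2f_{\mathcal A}(X)\succeq0\quad\iff\quad XX^T=M^*.
$$
- *Let $1/(1+1/\sqrt{r-r^*+1})\le\delta<1$. Then there are a map $\mathcal A$ satisfying $(\delta,n)$-RIP, a matrix $M^*\succeq0$ of rank $r^*$, and a second-order point $X\in\mathbb R^{n\times r}$ with $f_{\mathcal A}(X)>0$.*

The two constants are the values at $\tau=r^*$ and $\tau=1$ of the nonincreasing function

$$
\theta(\tau)\overset{\rm def}{=}\left(1+\sqrt{\frac{\tau}{r-r^*+\tau}}\right)^{-1},\qquad\tau>0.
$$

With no additional work, the proof closes the gap between them.

**Theorem 1.3** (Exact threshold). *Theorem 1.2 remains true when both constants are replaced by*

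$$
\delta^*=\theta\big(\min\{r^*,\,n-r\}\big).
$$

Thus the first constant is exact for $n\ge r+r^*$, and the second is exact for $n=r+1$.

*Remark 1.4.* The order $r+r^*$ in the hypothesis cannot be replaced by $r^*$. Take $n=2$, $r=r^*=1$, and let $\mathcal A$ be the orthogonal projection with kernel spanned by $\operatorname{diag}(1,-1)$. It satisfies $(1/3,1)$-RIP with $\nu=3/4$, but does not distinguish $\operatorname{diag}(1,0)$ from $\operatorname{diag}(0,1)$.

### 1.2 Related Work

The first global guarantees for (P), due to Bhojanapalli, Neyshabur, and Srebro [1] and Ge, Jin, and Zheng [2], require a small RIP constant. Zhang, Sojoudi, and Lavaei [14] found the sharp value $1/2$ for $r=r^*=1$, and Zhang [11] developed their method into a proof of Theorem 1.2. The extension to strongly convex objectives in [12] has the same architecture.

The final version [13] of [11] and the recent paper of McRae and Zhang [6] obtain the threshold $1/(1+\sqrt{r^*/r})$ within more general results, which cover noise and, in [6], nuclear-norm regularization. They also show that it is sharp in dimension at least $r+r^*$. Our comparison in Section 2 is with [11, 12]; we have not made a line-by-line comparison with the noiseless specializations of the proofs in [6, 13]. We have not seen Theorem 1.3 stated for $n<r+r^*$.

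Several of our ingredients are known, and we prove each one where it is used.

- Restricting to the joint range of $X$ and $M^*$ comes from [14].
- The eigenvalue bound (3.2b) is the symmetric form of an observation of Ha, Liu, and Barber [3]: second-order points are fixed points of projected gradient descent. It is also used for landscape guarantees in [10, 15].
- Inequality (5.1) is a rearrangement of the co-coercivity inequality for smooth, strongly convex functions [7, Theorem 2.1.12].
- The count in Section 6 is a subspace analogue of the support counts used to analyze hard thresholding [4, 5, 9].
- Example 7.1 interpolates between the points of [11, Example 7.1] and those of [6, Example 2]. Its operator, a rank-one perturbation of the identity, follows the latter example, which builds on [13, Example 4.4].

Our contribution is the observation that, in the form (5.1), the isometry bound reduces to this count by a single projection, with no loss in the constant.

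## 2 Background: Optimizing over Counterexamples

The proof in [11] fixes $X$ and $M^*$ and expresses the least $\delta$ that makes $X$ spurious as a semidefinite program. It relaxes and dualizes this program, and reduces the dual to a piecewise bound in two parameters $\alpha,\beta$. It then proves a regularized Eckart–Young theorem to constrain $(\alpha,\beta)$, and minimizes the bound over three regions.

The source of the difficulty can be seen directly. Write $M=XX^T$, let $\mathcal H=\mathcal A^T\mathcal A$ have spectrum in $[1-\delta,1+\delta]$, and put $S=\mathcal H(M^*-M)$. The natural consequence of RIP is

$$
\|M+S-M^*\|_F\le\delta\|M-M^*\|_F.
$$

Here $M^*$ occurs on both sides, so one is led to estimate $\|M-M^*\|_F$ in terms of the spectra and relative position of the two matrices. This is the role of the regularized Eckart–Young theorem.

However, $(1-\delta^2)\mathcal H^{-1}$ also has spectrum in $[1-\delta,1+\delta]$. With $T=S/(1-\delta^2)$, this gives

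$$
\|M+T-M^*\|_F\le\delta\|T\|_F.
$$

Now $M^*$ occurs once, and it disappears when we restrict to its kernel.

## 3 Ingredients of the Proof

We state the three steps here and deduce the main results from them. They are proved in Sections 5–7. Throughout, $0\le\delta<1$, $X\in\mathbb R^{n\times r}$, and $M^*\succeq0$ has rank $r^*\le r$. We write

$$
M=XX^T,\qquad s=\lambda_{\min}(X^TX).
$$

The two lemmas do not assume $r<n$.

### 3.1 A rescaled residual

The first lemma collects all that we use about $\mathcal A$ and the optimality conditions. Its matrix $W$ is the positive part of the matrix $T$ above.

**Lemma 3.1** (Residual bound). *Suppose that*

$$
(1-\delta)\|E\|_F^2\le\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_F^2\quad\text{for all symmetric }E. \tag{3.1}
$$

*If $X$ is a second-order point, then some $W\succeq0$ satisfies*

$$
\text{(a) } WX=0,\qquad\text{(b) }(1-\delta)W\preceq sI,\qquad\text{(c) }\|M+W-M^*\|_F\le\delta\|W\|_F. \tag{3.2}
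$$

### 3.2 Counting dimensions

Condition (c) says that $M+W$ is close to a matrix of rank $r^*$. But by (a) and (b), it has $r$ large eigenvalues in addition to those of $W$. These facts are compatible only if $\delta$ is large.

**Lemma 3.2** (Dimension count). *If a nonzero $W\succeq0$ satisfies (3.2), then $\delta\ge\theta(\tau)$ for some real $\tau$ with $0<\tau\le\min\{r^*,n-r\}$.*

Equality is attained at every integer in this range.

**Proposition 3.3** (Matching counterexamples). *For each integer $k$ with $1\le k\le\min\{r^*,n-r\}$, there are a map $\mathcal A$ satisfying $(\theta(k),n)$-RIP, a matrix $M^*\succeq0$ of rank $r^*$, and a second-order point $X$ with $f_{\mathcal A}(X)>0$.*

### 3.3 Proof of the Main Results

Since $\theta(r^*)\le\delta^*\le\theta(1)$, it suffices to prove Theorem 1.3. Its second part is Proposition 3.3 with $k=\min\{r^*,n-r\}$, because RIP persists when $\delta$ is increased.

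For the first part, any $X$ with $XX^T=M^*$ is a global minimizer, and hence a second-order point. Conversely, let $\mathcal A$ satisfy $(\delta,r+r^*)$-RIP and let $X$ be a spurious second-order point. We must show that $\delta\ge\delta^*$.

Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $\operatorname{range}(X)+\operatorname{range}(M^*)$, and set

$$
\tilde{\mathcal A}(E)=\nu^{-1/2}\mathcal A(UEU^T),\qquad\tilde X=U^TX,\qquad\tilde M^*=U^TM^*U.
$$

As $d\le r+r^*$, the map $\tilde{\mathcal A}$ satisfies (3.1). We have $U\tilde X=X$ and $U\tilde M^*U^T=M^*$, so $\tilde M^*$ has rank $r^*$ and the new objective is $Y\mapsto f_{\mathcal A}(UY)/\nu$. Thus $\tilde X$ is a spurious second-order point of this $d$-dimensional problem.

Lemma 3.1 supplies a matrix $W$, which is nonzero by (3.2c) because $\tilde X\tilde X^T\ne\tilde M^*$. Lemma 3.2 then gives $\delta\ge\theta(\tau)$ with $0<\tau\le\min\{r^*,d-r\}$. Since $d\le n$ and $\theta$ is nonincreasing, $\delta\ge\delta^*$. $\square$

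The argument also covers $r^*=0$. No such $\tau$ exists in that case, so there are no spurious points for any $\delta<1$.

## 4 Preliminaries

**Notation.** We write $\mathbb S^n$ for the real symmetric matrices and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Recall that $\langle A,B\rangle\ge0$ whenever $A,B\succeq0$.

**Optimality conditions.** Let $\mathcal H$ be the self-adjoint operator on $\mathbb S^n$ with $\langle E,\mathcal H(E)\rangle=\|\mathcal A(E)\|^2$, and define

$$
T\overset{\rm def}{=}\frac{\mathcal H(M^*-M)}{1-\delta^2}\in\mathbb S^n. \tag{4.1}
$$

For $V\in\mathbb R^{n\times r}$ and $F=XV^T+VX^T$, expanding the square gives

$$
f_{\mathcal A}(X+tV)=f_{\mathcal A}(X)-4t(1-\delta^2)\langle TX,V\rangle+t^2\Big(\|\mathcal A(F)\|^2-2(1-\delta^2)\langle T,VV^T\rangle\Big)+O(t^3).
$$

Hence $X$ is a second-order point if and only if

$$
TX=0\quad\text{and}\quad2(1-\delta^2)\langle T,VV^T\rangle\le\|\mathcal A(XV^T+VX^T)\|^2\ \text{ for all }V. \tag{4.2}
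$$

## 5 Derivation of the Residual Bound

*Proof of Lemma 3.1.* Split $T=W-N$ into its positive and negative spectral parts, so that $W,N\succeq0$ and $WN=0$.

(a) Both parts vanish on the kernel of $T$, so $TX=0$ gives $WX=NX=0$.

(b) Let $u$ be a unit eigenvector of $T$ with eigenvalue $\lambda>0$, and let $v$ be a unit vector with $\|Xv\|^2=s$. Take $V=uv^T$. Since $u\perp Xv$, we have $\|XV^T+VX^T\|_F^2=2s$. By (4.2) and (3.1), $2(1-\delta^2)\lambda\le2(1+\delta)s$. That is, $(1-\delta)\lambda\le s$.

(c) By (3.1), the spectrum of $\mathcal H$ lies in $[1-\delta,1+\delta]$. The map $h\mapsto(1-\delta^2)/h$ preserves this interval, so the self-adjoint operator $(1-\delta^2)\mathcal H^{-1}$ is within $\delta$ of the identity in operator norm. It sends $T$ to $M^*-M$, and therefore

$$
\|M+T-M^*\|_F\le\delta\|T\|_F. \tag{5.1}
$$

Square this inequality and use $NM=NW=0$ to obtain

$$
\|M+W-M^*\|_F^2+2\langle N,M^*\rangle+\|N\|_F^2\le\delta^2\|W\|_F^2+\delta^2\|N\|_F^2.
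$$

Since $\langle N,M^*\rangle\ge0$ and $\delta<1$, the terms involving $N$ can be dropped. $\square$

## 6 The Dimension Count

*Proof of Lemma 3.2.* Since $W\ne0$, condition (b) gives $s>0$, so $X$ has rank $r$. Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $X$ and $M^*$, and write $P_\perp=I-P$ and $Q_\perp=I-Q$. Define $\tau=\langle P_\perp,Q\rangle$. Then

$$
\tau\le\min\{\operatorname{tr}Q,\operatorname{tr}P_\perp\}=\min\{r^*,n-r\},\qquad\langle P,Q_\perp\rangle=r-r^*+\tau.
$$

We have $M^2\succeq s^2P$ by the definition of $s$, and $(1-\delta)^2W^2\preceq s^2P_\perp$ by (a) and (b). Taking inner products with $Q_\perp$ and $Q$ respectively gives

$$
\|MQ_\perp\|_F^2\ge s^2(r-r^*+\tau),\qquad\|WQ\|_F^2\le\frac{s^2\tau}{(1-\delta)^2}. \tag{6.1}
$$

Now we project out the ground truth. As $M^*Q_\perp=0$ and $MW=0$, condition (c) yields

$$
\|MQ_\perp\|_F^2+\|WQ_\perp\|_F^2=\|(M+W-M^*)Q_\perp\|_F^2\le\delta^2\|W\|_F^2.
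$$

Substituting $\|W\|_F^2=\|WQ\|_F^2+\|WQ_\perp\|_F^2$, we get

$$
\|MQ_\perp\|_F^2+(1-\delta^2)\|WQ_\perp\|_F^2\le\delta^2\|WQ\|_F^2. \tag{6.2}
$$

Here $WQ\ne0$, since otherwise (6.2) would force $WQ_\perp=0$ and hence $W=0$. So $\tau>0$ by (6.1). Inserting (6.1) into (6.2) and cancelling $s^2$ leaves

$$
(1-\delta)^2(r-r^*+\tau)\le\delta^2\tau,
$$

which is the inequality $\delta\ge\theta(\tau)$. $\square$

## 7 Construction of the Counterexamples

We choose the data so that the estimates of Section 6 are equalities.

**Example 7.1.** Let $1\le k\le\min\{r^*,n-r\}$. Put $q=r-r^*+k$ and $\delta=\theta(k)$, so that

$$
q(1-\delta)^2=k\delta^2. \tag{7.1}
$$

Choose a matrix $[U_1,U_2,U_3]$ with $r+k\le n$ orthonormal columns, in blocks of widths $q$, $r^*-k$, and $k$. (The middle block may be empty.) With $P_i=U_iU_i^T$, set

$$
X=\big[\sqrt{1-\delta}\,U_1,\ U_2\big],\qquad M^*=P_2+P_3,\qquad G=\delta P_3-(1-\delta)P_1.
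$$

For $E\in\mathbb R^{n\times n}$, define

$$
\mathcal H(E)=(1+\delta)E-2\delta\frac{\langle G,E\rangle}{\|G\|_F^2}\,G,\qquad\mathcal A(E)=\operatorname{vec}\big(\mathcal H^{1/2}(E)\big).
$$

*Proof of Proposition 3.3.* The matrix $X$ has $r$ columns, and $M^*$ has rank $r^*$. The operator $\mathcal H$ has eigenvalue $1-\delta$ on $G$ and $1+\delta$ on $G^\perp$, so $\mathcal A$ satisfies $(\delta,n)$-RIP. Moreover, $\mathcal H$ preserves $\mathbb S^n$, where it agrees with the operator of Section 4. We verify (4.2).

Let $D=M^*-XX^T=P_3-(1-\delta)P_1$. By (7.1), $\|G\|_F^2=2k\delta^2$ and $\langle G,D\rangle=k\delta(1+\delta)$. Hence

$$
\mathcal H(D)=(1+\delta)(D-G)=(1-\delta^2)P_3.
$$

It follows that $T=P_3$, that $TX=0$, and that $f_{\mathcal A}(X)=\langle D,\mathcal H(D)\rangle=(1-\delta^2)k>0$.

Given $V$, write $XV^T+VX^T=F_1+F_2$ with $F_1=XV^TP_3+P_3VX^T$. Relative to $\operatorname{range}(P_3)\oplus\ker(P_3)$, the matrix $F_1$ has zero diagonal blocks, while $F_2$ and $G$ are block diagonal. So $\mathcal H(F_1)=(1+\delta)F_1$, and this is orthogonal to $F_2$. Using $X^TX\succeq(1-\delta)I$, we conclude that

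$$
\|\mathcal A(F_1+F_2)\|^2\ge(1+\delta)\|F_1\|_F^2=2(1+\delta)\|P_3VX^T\|_F^2\ge2(1-\delta^2)\|P_3V\|_F^2.
$$

Since $\|P_3V\|_F^2=\langle T,VV^T\rangle$, this is the second condition in (4.2). $\square$

## 8 Concluding Remarks

The parameter $\tau$ explains both constants in Theorem 1.2. It measures how many dimensions of the ground truth are missed by $X$. A spurious point that misses $\tau$ dimensions spends $r-r^*+\tau$ dimensions outside the range of $M^*$, and this requires $\delta^2/(1-\delta)^2\ge(r-r^*+\tau)/\tau$. The sufficient condition allows for all $r^*$ dimensions to be missed, while the counterexample of [11] misses one.

We have treated exact second-order points of the noiseless symmetric problem. For noise, approximate criticality, and regularization, see [6, 13].

## References

[1] S. Bhojanapalli, B. Neyshabur, and N. Srebro. Global optimality of local search for low rank matrix recovery. *NeurIPS*, 2016.

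[2] R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

[3] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM Journal on Optimization*, 2020. arXiv:1812.00404.

[4] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[5] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 2020.

[6] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[7] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

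[9] J. Shen and P. Li. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18, 2018.

[10] H. Zhang, Y. Bi, and J. Lavaei. General low-rank matrix optimization: Geometric analysis and sharper bounds. arXiv:2104.10356, 2021.

[11] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, version of April 2021.

[12] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, version of July 2022.

[13] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. *SIAM Journal on Optimization*, 2025.

[14] R. Y. Zhang, S. Sojoudi, and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *Journal of Machine Learning Research*, 20(114):1–34, 2019.

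[15] T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704.
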